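\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\la}{\lambda}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\diag}{{\rm diag}}
\newcommand{\mean}[1]{\left\langle{#1}\right\rangle}
\newcommand{\cE}{{\cal E}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Estimation of quantum finite mixtures with any number of copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the weights of a mixture of $M$ known quantum states can be
estimated from $N$ copies. The Bayesian error matrix has a known lower bound in
terms of the quantum Fisher information of an effective state of all $N$ copies.
We show that this bound, and the optimal error itself, are governed for
{\em every} $N$ by the quantum Fisher information of {\em one} copy. For any
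log-concave prior, a single collective measurement attains the optimal-bias
quantum Cram\'er-Rao matrix within a factor $O(\ln M)$. This order is the best
possible, even for the flat prior. The factor becomes a constant for a class of
priors that vanish on the boundary of the simplex. For Dirichlet priors,
including the flat one, we bound the optimal error above and below by multiples
of one explicit matrix. The factors do not depend on $N$, on the states or on
their dimension. The results cover unidentifiable mixtures and continuous
variable systems.
\end{abstract}

\maketitle

\section{Introduction}

Imagine a source that emits $M\ge2$ known states $\rho_r$ with unknown
frequencies $\la_r$. A receiver holds $N$ of its signals, each described by the
quantum finite mixture
\be
\rho_\la=\sum_{r=1}^M\la_r\rho_r ,
\ee
and has a prior density $\pi(\la)$ for the weights. How accurately can they be
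determined?

De Vicente, Calsamiglia, Mu\~noz-Tapia and Bagan \cite{source} showed that the
error matrix of any measurement, followed by the best estimator, obeys
\be
\Delta=\Lambda-F\ge\Lambda-H .
\label{source}
\ee
Here $\Lambda$ is the prior covariance, and $F$ and $H$ are the classical and
quantum Fisher information matrices of an effective $N$-copy state. The bound
extends Personick's one-parameter solution \cite{personick} (see also
\cite{rubio}). It need not be attainable, and $H$ is not additive in $N$: it is
defined through a state on a space of exponentially large dimension. For general
mixtures, Ref.~\cite{source} expresses the error through one-copy quantities only
in the limit $N\to\infty$, with the states and $M$ held fixed.

Sharper lower bounds have been found since \cite{suzuki,zhang}, one of them exact
for a single qubit \cite{zhao}. They too are defined on the full $N$-copy state.
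In the other direction, Albarelli, Branford and Rubio \cite{abr}, following
Mishra, Lami and Wilde \cite{mlw}, proved that the pretty good measurement has
error at most $2(\Lambda-H)$. What remains is to find how large $\Lambda-H$ is.
Comparison with a sample mean gives upper bounds, which have been used in shadow
tomography \cite{jhl,gpstw}. One-copy lower bounds come from the van Trees
inequality, as generalized by Gill and Levit \cite{gl}, and from the optimal-bias
Cram\'er-Rao bound \cite{yw,bhe,ly}. Gill \cite{gill} used the former to obtain
an asymptotic Holevo-type bound. Tsang \cite{tsang} found the best member of the
Gill-Levit family, classical and quantum, leaving its general attainability
aside. Classical lower bounds for log-concave priors are given in \cite{aras}.
We know of no earlier result showing that a one-copy bound for general mixtures
is nearly attained at finite $N$.

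In this paper we prove such a result. If $B_N$ is the optimal-bias matrix and the
prior is log-concave, then
\be
B_N\le\Lambda-H\le O(\ln M)\,B_N ,
\ee
and the order $\ln M$ is sharp. For the flat prior the same holds, up to
constants, with $B_N$ replaced by
\be
\int d\la\,\pi(\la)\left[NH_1(\la)+\diag(\la_r^{-2})\right]^{-1},
\ee
where $H_1$ is the quantum Fisher information (QFI) of one copy. Thus the
asymptotic expression $\int d\la\,\pi\,(NH_1)^{-1}$ of \cite{source} becomes valid
for all $N$, within these factors, once one diagonal term is added.

Classically, the likelihood of a finite mixture is a product of linear functions.
It is therefore log-concave, and the Brascamp-Lieb inequality \cite{bl} bounds
the posterior variance. This property is lost under collective quantum
measurements. We replace the likelihood by a matrix-valued weight that dominates
the quantum error and is log-concave in the sense of Nakano \cite{raufi}. We then
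apply Cordero-Erausquin's matrix-valued Brascamp-Lieb inequality \cite{ce}. The
main work is to bound the curvature of the weight by the QFI.

In Sec.~\ref{s2} we set up the problem, treat log-concave priors and give an
example in which the logarithm is needed. Section~\ref{s3} contains the explicit
bounds for Dirichlet priors and ends with a discussion of unidentifiable
mixtures. Continuous variables are treated in Sec.~\ref{s4}, and we conclude in
Sec.~\ref{s5}. Three appendixes hold the technical details.

\section{Estimation of weights with log-concave priors}\label{s2}

\subsection{General framework}

Until Sec.~\ref{s4} the Hilbert space is finite dimensional. We restrict it to
the support of $\sum_r\rho_r$, so that $\rho_x=\sum_rx_r\rho_r$ is positive
definite whenever all $x_r>0$. Prior averages are written $\mean{\,\cdot\,}$, and
$\bar\la=\mean\la$. The error matrix $\Delta$ is the average of
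$(\hat\la-\la)(\hat\la-\la)^t$ over the prior and over the estimate $\hat\la$.

Matrices are regarded as quadratic forms on the tangent space
$S=\{v:\sum_rv_r=0\}$ of the simplex. Inverses are taken on $S$, with the
convention
\be
b^tQ^{-1}b=\sup_{v\in S}\,(2b^tv-v^tQv),
\ee
which may be infinite if $Q$ is singular. The one-copy QFI is given by
\be
v^tH_1(x)v=\max_{O=O^\dagger}\left(2\,\tr\rho_vO-\tr\rho_xO^2\right).
\label{qfi}
\ee
We use this formula for unnormalized $x$ as well. It shows that $H_1(x)$ is
nonincreasing in each $x_r$ and that $H_1(tx)=H_1(x)/t$.

For a real function $f$ of the weights, let
\be
\cE_N(f)=\min_{A=A^\dagger}\mean{\tr\rho_\la^{\otimes N}[A-f(\la)]^2}.
\label{EN}
\ee
This is the least mean square error with which $f$ alone can be estimated
\cite{personick}. Expanding the square, and applying the variational formula for
the QFI to the effective state of \cite{source}, one finds
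\be
a^t(\Lambda-H)a=\cE_N(a^t\la).
\ee
The square root of $\cE_N$ is a seminorm bounded by $\mean{f^2}^{1/2}$. Adding
copies cannot increase $\cE_N$. By Kadison's inequality, passing the copies
through a channel cannot decrease it.

The pretty good measurement has outcomes $\hat\la$ and operator density
$\pi(\hat\la)\,\sigma^{-1/2}\rho_{\hat\la}^{\otimes N}\sigma^{-1/2}$, where
$\sigma=\mean{\rho_\la^{\otimes N}}$. Its error matrix satisfies
\be
\Delta_{\rm PG}\le2(\Lambda-H).
\label{pg}
\ee
This is Eq.~(35) of \cite{abr}, which holds for every weight matrix.

Finally, the optimal-bias matrix \cite{yw,bhe,ly} is defined by
\be
a^tB_Na=\inf_G\mean{(G-a^t\la)^2+\frac1N\nabla G^tH_1^{-1}\nabla G},
\label{BN}
\ee
where $G$ runs over smooth functions on the closed simplex. The infimum is a
quadratic form in $a$, because the average is a nonnegative quadratic form in the
pair $(G,a)$. The states enter only through $H_1(\la)$.

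\begin{theorem}\label{t1}
For any states $\rho_r$, any $N\ge1$ and any log-concave prior density,
\be
B_N\le\Lambda-H\le\kappa B_N,\qquad \kappa=2600\ln(eM).
\label{main1}
\ee
If $\pi(\la)\prod_r\la_r^{-\epsilon}$ is log-concave for some $\epsilon>0$, one
may take $\kappa=3+2/\epsilon$. In both cases every measurement has
$\Delta\ge B_N$, while $\Delta_{\rm PG}\le2\kappa B_N$. No factor
$\kappa=o(\ln M)$ is valid for all log-concave priors, or even for the flat prior
and commuting states.
\end{theorem}

The first inequality is the known one. Given $A$, put
$G=\tr\rho_\la^{\otimes N}A$. The error at $\la$ is $(G-a^t\la)^2$ plus the
variance of $A$, and Helstrom's inequality bounds this variance from below by
$\nabla G^t(NH_1)^{-1}\nabla G$. The statements on measurements follow from
(\ref{source}), (\ref{pg}) and (\ref{main1}). The rest of this section proves the
second inequality and its sharpness.

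Some condition on the prior is needed. If $\pi$ consists of two narrow, disjoint
bumps, we can take $G$ constant on each. Then $B_N$ tends to zero with their
width, while the error in telling them apart does not.

\subsection{Estimation with multiple copies}

Let $\Omega$ be a smooth convex domain whose closure lies in the interior of the
support of $\pi$. Let $R(\la)$ be a smooth family of inner products on a finite
dimensional real vector space, identified with positive matrices. The indexes
$j,k$ label orthonormal coordinates on $S$. For a tuple of vectors $u=(u_j)$, the
Nakano curvature is
\begin{align}
\Theta_R(u)&=-\sum_{jk}R\big(\partial_k(R^{-1}\partial_jR)\,u_j,u_k\big)
\label{curv1}\\
&=\max_z\Big[2\sum_j(\partial_jR)(u_j,z)-R(z,z)\Big]
-\sum_{jk}(\partial_j\partial_kR)(u_j,u_k).
\label{curv2}
\end{align}
We may equally write $u=(u_1,\dots,u_M)$ with $\sum_ru_r=0$, and use the
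derivatives $\partial_r=\partial/\partial\la_r$ in these formulae.

\begin{lemma}\label{l1}
For every smooth vector-valued function $\Phi$ on $\bar\Omega$ there is a smooth
field $u$ such that
\be
\min_T\int_\Omega\|\Phi-T\|_R^2\le
\int_\Omega\Big[2\sum_jR(\partial_j\Phi,u_j)-\Theta_R(u)\Big],
\ee
where $T$ runs over constant vectors.
\end{lemma}

This is Theorem~4 of \cite{ce}, stated for a convex domain instead of the whole
space. A proof is given in Appendix~\ref{aA}.

We now construct the weight. It will be useful to let each copy be erased with
probability $1-p$, where $0<p\le1$, so we set
$\tilde\rho_\la=p\rho_\la\oplus(1-p)$. Consider the real space of pairs $z=(c,O)$,
with $c$ a number and $O$ a Hermitian operator, and write $z_0=(1,0)$. Given a
smooth family of operators $\omega_\la\ge\rho_\la$, define
\be
W(z,z)=c^2+2pc\,\tr\rho_\la O+2p\,\tr\omega_\la O^2 .
\label{W}
\ee
This is at least $(c+p\,\tr\rho_\la O)^2+p\,\tr\rho_\la O^2$. Hence $W$ is an
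inner product, and $W(z_0,z_0)=1$.

\begin{lemma}\label{l2}
Let $\pi=e^{-\psi}$, with $\psi$ smooth and with Hessian
$\psi''\ge\epsilon\,\diag(\la_r^{-2})$ for some $\epsilon\ge0$. Suppose that
$\Theta_W\ge0$ and that, for a matrix $I(\la)\ge0$ and all $u$,
\be
\Theta_W(u)+\epsilon\sum_r\frac{\|u_r-v_rz_0\|_W^2}{\la_r^2}\ge v^tIv,
\qquad v_r=W(u_r,z_0).
\label{hyp}
\ee
Then, for every integer $K\ge1$ and every smooth $f$,
\be
\min_{A=A^\dagger}\int_\Omega\pi\,\tr\tilde\rho_\la^{\otimes K}(A-f)^2\le
\int_\Omega\pi\,\nabla f^t(\psi''+KI)^{-1}\nabla f .
\label{tensor}
\ee
\end{lemma}

{\em Proof.} Associate to $z$ the operator $\iota z=c\openone+(O\oplus0)$, and
extend $\iota$ linearly to complex $c$ and arbitrary $O$. The Hermitian form
$Z(z,z)=\tr\tilde\rho_\la(\iota z)^\dagger(\iota z)$ is nonnegative. The Hermitian
extension of $W$ exceeds it by
\be
p\,\tr\omega_\la(O^\dagger O+OO^\dagger)-p\,\tr\rho_\la O^\dagger O\ge0 .
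\ee
(The same doubling appears in the comparison of the Holevo and Helstrom bounds
\cite{tad}.) Therefore $Z^{\otimes K}\le W^{\otimes K}$. A real tensor $T$ gives a
Hermitian operator $A=\iota^{\otimes K}T$, and
\be
\pi\,\tr\tilde\rho_\la^{\otimes K}(A-f)^2\le\|T-fz_0^{\otimes K}\|_R^2,
\qquad R=\pi W^{\otimes K}.
\ee
We apply Lemma~\ref{l1} to this $R$ and to $\Phi=fz_0^{\otimes K}$. With
$v_r=W^{\otimes K}(u_r,z_0^{\otimes K})$ we have
$\sum_jR(\partial_j\Phi,u_j)=\pi\nabla f^tv$. It thus suffices to show that, at
each $\la$,
\be
\Theta_R(u)\ge\pi\,v^t(\psi''+KI)v .
\label{need}
\ee

Logarithmic derivatives add under tensor products. By (\ref{curv1}),
$\Theta_R/\pi$ is the sum of the prior term
$\sum_{jk}\psi''_{jk}W^{\otimes K}(u_j,u_k)$ and of $K$ terms, each given by
$\Theta_W$ acting on one factor. Choose a $W$-orthonormal basis that contains
$z_0$. Let $u^{(i)}$ be the contraction of $u$ with $z_0$ on all factors except the
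$i$th, so that $W(u_r^{(i)},z_0)=v_r$.

The $i$th term is a sum of values of $\Theta_W$, one for each basis vector of the
other factors. Since $\Theta_W\ge0$, it is at least $\Theta_W(u^{(i)})$. In the
prior term we keep only the basis tensors with at most one factor different from
$z_0$. This gives
\be
\frac{\Theta_R(u)}\pi\ge v^t\psi''v+\sum_{i=1}^K
\Big[\Theta_W(u^{(i)})+\epsilon\sum_r\frac{\|u_r^{(i)}-v_rz_0\|_W^2}{\la_r^2}\Big],
\ee
and (\ref{need}) follows from (\ref{hyp}). \hfill$\square$

Two approximations will be used below. First, we can let $\Omega$ increase to the
interior of the support. The minimum in (\ref{EN}), with the integral restricted
to $\Omega$, then tends to $\cE_N(f)$. Indeed, it is the minimum of a quadratic
polynomial in $A$ whose coefficients converge and whose limiting quadratic part
is positive definite. Second, smoothness of $\psi$ is not needed once $\psi''$ is
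dropped from (\ref{tensor}). The convex function $\psi+\epsilon\sum_r\ln\la_r$ is a
uniform limit on $\bar\Omega$ of smooth convex functions, and both sides pass to
the limit.

\subsection{Priors that vanish on the boundary}

Let $\epsilon>0$, and choose $p=1$, $K=N$ and $\omega_\la=\rho_\la$. Then
$W=\sum_r\la_rW_r$, where
\be
W_r(z,z)=c^2+2c\,\tr\rho_rO+2\,\tr\rho_rO^2\ge0 .
\ee
Since $W$ is linear in $\la$, Eq.~(\ref{curv2}) gives $\Theta_W\ge0$. Put
$\tilde u_r=u_r-v_rz_0$. The Cauchy-Schwarz inequality and $W_r\le W/\la_r$ yield
\be
2W_r(\tilde u_r,z)\ge-\frac\epsilon{\la_r^2}\|\tilde u_r\|_W^2
-\frac{\la_r}\epsilon W_r(z,z).
\ee
We insert this in (\ref{curv2}) with $z=(0,O)$. The left side of (\ref{hyp}) is
then at least
\be
\max_O\Big[2\,\tr\rho_vO-2\Big(1+\frac1\epsilon\Big)\tr\rho_\la O^2\Big]
=\frac\epsilon{2(1+\epsilon)}\,v^tH_1v .
\ee
Lemma~\ref{l2} now gives a quantum Brascamp-Lieb inequality,
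\be
\cE_N(f)\le\mean{\nabla f^t\Big[\psi''+\frac{\epsilon N}{2(1+\epsilon)}H_1\Big]^{-1}
\nabla f}.
\label{qbl}
\ee
For any trial function $G$ in (\ref{BN}) we have
\be
\cE_N(a^t\la)^{1/2}\le\mean{(G-a^t\la)^2}^{1/2}+\cE_N(G)^{1/2}.
\label{triangle}
\ee
We bound the last term by (\ref{qbl}), drop $\psi''$ and use Cauchy-Schwarz. This
proves (\ref{main1}) with $\kappa=1+2(1+\epsilon)/\epsilon=3+2/\epsilon$.

\subsection{Arbitrary log-concave priors}

When $\epsilon=0$ the prior supplies no curvature to absorb $\tilde u_r$. We
obtain it instead by making $\omega_\la$ strictly concave. Let $\nu=1/\ln(eM)<0.6$
and
\be
\phi_r(x)=x+\bar\la_r^{\,\nu}x^{1-\nu},\qquad
\tau_r=\rho_r+p\openone,\qquad
\omega_\la=\sum_r\phi_r(\la_r)\tau_r .
\ee
Since $\phi_r''<0$, we again have $\Theta_W\ge0$. Write $u_r=(c_r,O_r)$ and
$\|O\|_r^2=\tr\tau_rO^2$. Taking $z=(0,O)$ in (\ref{curv2}) gives
\be
\frac{\Theta_W(u)}p\ge\sum_r\Big[2c_r\tr\rho_rO-4\phi_r'\|O_r\|_r\|O\|_r
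-2\phi_r\|O\|_r^2+2|\phi_r''|\,\|O_r\|_r^2\Big].
\ee
Here $c_r=v_r-p\,\tr\rho_\la O_r$, and
$|p\,\tr\rho_\la O_r|\le p(\tr O_r^2)^{1/2}\le\sqrt p\,\|O_r\|_r$. Also
$|\tr\rho_rO|\le\|O\|_r$ and $\phi_r'\ge1$. We may therefore replace $c_r$ by $v_r$
if we multiply the second term by $1+\sqrt p$. Minimizing over $\|O_r\|_r$, we get
\be
\frac{\Theta_W(u)}p\ge2\,\tr\rho_vO-2(1+\sqrt p)^2\sum_rw_r\|O\|_r^2,
\qquad w_r=\phi_r+\frac{\phi_r'^2}{|\phi_r''|}.
\ee
As $p\to0$ we have $\sum_rw_r\tau_r\le[1+o(1)]\rho_w$ uniformly on $\bar\Omega$.
Hence (\ref{hyp}) holds with $I=[1-o(1)]\,pH_1(w)/2$.

Set $p=N/(2K)$. The state $\tilde\rho_\la^{\otimes K}$ is block diagonal in the
erasure pattern, and removing the off-diagonal blocks of $A$ cannot increase the
error. By Markov's inequality, at most $N$ copies survive with probability at
least $1/2$. The left side of (\ref{tensor}) is thus at least half the $N$-copy
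minimum on $\Omega$. Letting $K\to\infty$ and then enlarging $\Omega$, we obtain
\be
\cE_N(f)\le\frac8N\mean{\nabla f^tH_1(w)^{-1}\nabla f}.
\label{qbl2}
\ee

It remains to compare $w$ with a point of the simplex. With
$s_r=(\bar\la_r/\la_r)^\nu$, a direct calculation gives
\be
w_r=\frac{\la_r}\nu\Big[2+\nu+s_r+\frac1{(1-\nu)s_r}\Big]
\le\frac{4\la_r}\nu\Big(s_r+\frac1{s_r}\Big).
\label{w}
\ee
Define
\be
\mu=\Big(1-\frac1M\Big)\la+\frac{\bar\la}M,\qquad
t=\ln\frac{\sup\pi}{\pi(\la)} .
\ee
From $\la_r\le2\mu_r$ and $\bar\la_r\le M\mu_r$ we get $\la_rs_r\le2e\mu_r$.

To bound $1/s_r$, let $\eta=1/(M+t)$. Log-concavity implies
$\pi((1-\eta)y+\eta\la)\ge e^{-\eta t}\pi(y)$ for all $y$. The image of the simplex
under $y\mapsto(1-\eta)y+\eta\la$ thus has prior mass at least
$(1-\eta)^{M-1}e^{-\eta t}\ge1/e$. On this image the $r$th coordinate is at least
$\eta\la_r$, so $\la_r\le e(M+t)\bar\la_r$. It follows that $1/s_r\le e^{1+t/M}$,
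and (\ref{w}) gives
\be
w_r\le\frac{16e}\nu\,e^{t/M}\mu_r,\qquad
H_1(w)^{-1}\le\frac{16e}\nu\,e^{t/M}H_1(\mu)^{-1}.
\label{wmu}
\ee

Fradelizi's theorem \cite{fradelizi} states that a log-concave density in $n$
dimensions is at least $e^{-n}$ times its supremum at its mean. With $n=M-1$ it
gives $\pi(\mu)\ge\pi(\la)^{1-1/M}\pi(\bar\la)^{1/M}\ge e^{t/M-1}\pi(\la)$. The
Jacobian of $\la\mapsto\mu$ is $(1-1/M)^{M-1}\ge1/e$. Therefore
\be
\mean{e^{t/M}h(\mu)}\le e^2\mean h\qquad\mbox{for every }h\ge0 .
\label{change}
\ee

Given a trial function $G$, let
$G_1(\la)=[G(\mu)-a^t\bar\la/M]/(1-1/M)$. Then $\nabla G_1(\la)=\nabla G(\mu)$ and
$|G_1(\la)-a^t\la|\le2|G(\mu)-a^t\mu|$. Equations (\ref{qbl2}), (\ref{wmu}) and
(\ref{change}) yield
\be
\mean{(G_1-a^t\la)^2}\le4e^2\mean{(G-a^t\la)^2},\qquad
\cE_N(G_1)\le\frac{128e^3}{\nu N}\mean{\nabla G^tH_1^{-1}\nabla G}.
\ee
Using (\ref{triangle}) with $G_1$, and then Cauchy-Schwarz, we obtain
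(\ref{main1}) with $\kappa=4e^2+128e^3/\nu\le2600\ln(eM)$.

\subsection{A mixture for which the logarithm is needed}\label{example}

Let $M=m+1$, $\theta=m^{-1/2}$ and $N=\lfloor m^{3/2}/4\rfloor$. Take the flat prior
and the commuting states
\be
\rho_r=\theta|r\rangle\langle r|+(1-\theta)|0\rangle\langle0|\quad(1\le r\le m),
\qquad \rho_M=\frac1m\sum_{r=1}^m|r\rangle\langle r| .
\ee
The last component is a weak uniform background. The Fisher information on its
weight is enhanced by those symbols $r$ for which $\la_r$ happens to be very
small. However, each symbol is observed only $O(1)$ times on average, so the data
cannot identify these symbols. In Appendix~\ref{aB} we prove that, for large $m$
and absolute constants $c,C>0$,
\be
\cE_N(\la_M)\ge\frac c{m^2},\qquad (B_N)_{MM}\le\frac C{m^2\ln m}.
\label{sharp}
\ee
This completes the proof of Theorem~\ref{t1}.

\section{Estimation of weights with Dirichlet priors}\label{s3}

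Computing $B_N$ still requires solving a variational problem. This can be avoided
for the Dirichlet priors $\pi\propto\prod_r\la_r^{\alpha_r-1}$, which include the
flat prior ($\alpha_r=1$). Let $\alpha=\min_r\alpha_r$ and
\be
\Gamma_N=\mean{[NH_1(\la)+D(\la)]^{-1}},\qquad D(\la)=\diag(\alpha_r/\la_r^2).
\ee

\begin{theorem}\label{t2}
For any states $\rho_r$, any $N\ge1$ and any Dirichlet prior with $\alpha\ge1$,
\be
\frac\alpha{\alpha+3}\,\Gamma_N\le B_N\le\Lambda-H\le2\kappa_\alpha\Gamma_N,\qquad
\kappa_\alpha=\min\Big\{\frac\alpha{\alpha-1},\,75\ln(M+1)\Big\}.
\ee
Hence every measurement has $\Delta\ge\alpha\Gamma_N/(\alpha+3)$, while
$\Delta_{\rm PG}\le4\kappa_\alpha\Gamma_N$.
\end{theorem}

For $\alpha\ge2$, for instance, the least mean square error lies between
$\frac25\tr\Gamma_N$ and $8\,\tr\Gamma_N$. For the flat prior the logarithm is again
necessary, by (\ref{sharp}) and $\Gamma_N\le4B_N$.

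\subsection{The lower bound}

For a field $V(\la)\in S$, write $\delta V={\rm div}(\pi V)/\pi$. If the boundary
terms vanish, integration by parts gives
$\mean{a^tV}=\mean{(G-a^t\la)\,\delta V}+\mean{\nabla G^tV}$ for every $G$. By
Cauchy-Schwarz,
\be
a^tB_Na\ge\frac{\mean{a^tV}^2}{\mean{(\delta V)^2+NV^tH_1V}}.
\label{GL}
\ee
The right side is the quantum Gill-Levit bound \cite{gl,tsang}. We choose
$V=(NH_1+D)^{-1}a$, which we regard as a function of all $\la_r>0$.

To control its derivatives we express it through a least squares problem. Let $q$
be the vector with components
\be
y_r=\frac{\la_r}{\sqrt{\alpha_r}}(a_r-c-\tr\rho_rO),\qquad
Y_r=\sqrt{\frac{\la_r}N}\,O\rho_r^{1/2},
\ee
where the matrices $Y_r$ carry the real Hilbert-Schmidt product. Let $z=(c,O)$
minimize $\|q\|^2$. The minimizer is unique and smooth in $\la$. Put
$V_r=\la_ry_r/\sqrt{\alpha_r}$. Stationarity in $c$ says that $V\in S$, and
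stationarity in $O$ says that $\rho_\la O+O\rho_\la=2N\rho_V$. Therefore, for
$v\in S$,
\be
v^tDV=a^tv-\tr\rho_vO=a^tv-Nv^tH_1V .
\ee
So $V$ is the chosen field, and
\be
NV^tH_1V=\sum_r\|Y_r\|^2,\qquad a^tV=\|q\|^2,\qquad \mean{\|q\|^2}=a^t\Gamma_Na .
\label{ids}
\ee

We can write $q=\Sigma(b-Lz)$, where $b$ and $L$ are constant and $\Sigma$ is the
diagonal map with entries $\la_r$ and $\sqrt{\la_r}$. Then
$\la_s\partial_s\Sigma=E_s\Sigma$, where $E_s$ keeps $y_s$, halves $Y_s$ and
annihilates all other components. Let $P$ be the orthogonal projector onto the
range of $\Sigma L$, and let $\dot q=\la_s\partial_sq$. Clearly $\dot q-E_sq$ lies
in this range. Differentiating the normal equation $L^t\Sigma q=0$ gives
$P(\dot q+E_sq)=0$. Hence $\dot q=(1-2P)E_sq$, and so $\|\dot q\|=\|E_sq\|$. It
follows that
\be
\partial_sV_r=\frac{\la_r\,T_{rs}}{\la_s\sqrt{\alpha_r}},\qquad
\sum_rT_{rs}^2\le(|y_s|+\|E_sq\|)^2\le4y_s^2+\tfrac12\|Y_s\|^2,
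\label{T}
\ee
where $T_{rs}=\delta_{rs}y_s+\la_s\partial_sy_r$.

The vector $q$ is bounded, as the choice $z=0$ shows. Thus $V_r$ and
$\sum_sV_s\partial_sV_r$ are $O(\la_r)$, and $\delta V$ is bounded. If we integrate
over the region where all $\la_r>\eta$, the boundary terms in (\ref{GL}) and in
the identity (\ref{bochner}) of Appendix~\ref{aA} are $O(\eta^\alpha)$. They vanish
as $\eta\to0$. That identity, with $R=\pi$ and $u=V$, gives
\be
\mean{(\delta V)^2}
=\mean{\sum_s\frac{\alpha_s-1}{\alpha_s}y_s^2
+\sum_{rs}\frac{T_{rs}T_{sr}}{\sqrt{\alpha_r\alpha_s}}}.
\ee
The double sum is at most $\sum_{rs}T_{rs}^2/\alpha_s$. By (\ref{ids}) and
(\ref{T}), the denominator of (\ref{GL}) is at most
\be
\mean{\sum_s\Big(1+\frac3{\alpha_s}\Big)y_s^2
+\sum_s\Big(1+\frac1{2\alpha_s}\Big)\|Y_s\|^2}
\le\frac{\alpha+3}\alpha\,a^t\Gamma_Na .
\ee
The numerator is $(a^t\Gamma_Na)^2$, and the lower bound follows.

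\subsection{The upper bound}

Since $\Gamma_{N/2}\le2\Gamma_N$, it suffices to prove
$\Lambda-H\le\kappa_\alpha\Gamma_{N/2}$. If $\alpha>1$, we use (\ref{qbl}) with
$\epsilon=\alpha-1$. As $\psi''\ge(\alpha-1)D/\alpha$, it gives
\be
\Lambda-H\le\frac\alpha{\alpha-1}\,\Gamma_{N/2}.
\label{dir}
\ee

To reach $\alpha=1$ we add a small random background to the mixture. Let
\be
\epsilon=\frac1{2\ln(M+1)},\qquad \beta_r=\max\{\alpha_r,1+\epsilon\}.
\ee
Take independent unit-scale Gamma variables $X_r$ and $X'_r$, of shapes $\alpha_r$
and $\beta_r-\alpha_r$ (shape zero means $X_r'=0$). Write $\tilde X=X+X'$ and
$|X|=\sum_rX_r$. Then $\la=X/|X|$ and $\tilde\la=\tilde X/|\tilde X|$ have Dirichlet
laws with parameters $\alpha_r$ and $\beta_r$. Moreover,
\be
\tilde\la=s\la+\zeta,\qquad s=|X|/|\tilde X|,\qquad \zeta=X'/|\tilde X| .
\ee
The pair $(s,\zeta)$ is independent of $\la$, and
$\mean s=\sum_r\alpha_r/\sum_r\beta_r\ge1/(1+\epsilon)$.

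Revealing $(s,\zeta)$ can only reduce the error in estimating $a^t\tilde\la$. Once
this pair is known, the task is to estimate $s\,a^t\la$ from copies that have
passed through the channel $\rho\mapsto s\rho+(\tr\rho)\rho_\zeta$. The error in
$a^t\tilde\la$ is therefore at least $\mean{s^2}\cE_N(a^t\la)$. Applying (\ref{dir})
to the prior of $\tilde\la$, and using $\beta_r\ge\alpha_r$, we get
\be
\cE_N(a^t\la)\le\frac{(1+\epsilon)^3}\epsilon\,\langle\gamma(\tilde\la)\rangle,\qquad
\gamma(x)=a^t\Big[\frac N2H_1(x)+\diag\Big(\frac{\alpha_r}{x_r^2}\Big)\Big]^{-1}a .
\ee
Appendix~\ref{aC} shows that
\be
\langle\gamma(\tilde\la)\rangle\le\frac{35}3\mean{\gamma(\la)}
=\frac{35}3\,a^t\Gamma_{N/2}\,a .
\label{compare}
\ee
Since $(1+\epsilon)^3<3.1$, we conclude that
$\Lambda-H\le75\ln(M+1)\,\Gamma_{N/2}$. This proves Theorem~\ref{t2}.

\subsection{Unidentifiable mixtures}

For an identifiable mixture, $N\Gamma_N$ increases to $\mean{H_1^{-1}}$, which is
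the asymptotic expression of \cite{source}. In general $\Gamma_N$ decreases to the
average of the inverse of $D$ on the space of linear relations $\{v:\rho_v=0\}$.
This limit measures the error that no number of copies can remove.

As an illustration, take the flat prior, an even $M\ge4$, and
$\rho_r=(|r\rangle\langle r|+|r+1\rangle\langle r+1|)/2$, with labels modulo $M$. The
only linear relation is $v_r=(-1)^r/\sqrt M$. Therefore
\be
\tr\Gamma_\infty=\mean{\frac M{\sum_r\la_r^{-2}}}\le M\mean{\min_r\la_r^2}
=\frac2{M^2(M+1)},
\ee
and by Theorem~\ref{t2} the limiting error is $O(M^{-3}\ln M)$. The prescription of
\cite{source} is to estimate the redundant parameter $v^t\la$ by its prior mean,
which leaves the much larger error $1/[M(M+1)]$. The prescription is not optimal
because the constraints $\la_r\ge0$ tie the redundant parameter to the observable
ones. The term $D$ accounts for this information.

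\section{Estimation of continuous variable mixtures}\label{s4}

Let the $\rho_r$ now act on a separable Hilbert space. We define $H_1$ and $\cE_N$
by (\ref{qfi}) and (\ref{EN}), with a supremum and an infimum over bounded
operators. Choose projectors $P_d$ of finite rank that increase to the identity,
and apply to each copy the channel
$\rho\mapsto P_d\rho P_d\oplus\tr[(\openone-P_d)\rho]$.

Each of these channels factors through the next, and the compressions of a
bounded operator converge to it strongly. Hence the truncated $H_1^{(d)}$
increase to $H_1$, and the $\cE_N^{(d)}$ decrease to $\cE_N$. From some $d_0$ on,
the truncated states obey only the linear relations of the original ones. So
$H_1^{(d)}$ has the same kernel as $H_1$, and
$H_1^{(d)}(\la)\ge H_1^{(d_0)}(1,\dots,1)$. Dominated convergence, applied to each
trial function of finite cost, shows that $B_N^{(d)}$ decreases to $B_N$. Likewise
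$\Gamma_N^{(d)}$ decreases to $\Gamma_N$.

Our constants do not depend on $d$. The bounds on $\Lambda-H$ in both theorems,
and the lower bounds on $\Delta$, therefore hold unchanged. The upper bounds on
$\Delta$ are met, to any desired accuracy, by the pretty good measurement on a
sufficiently large truncation.

\section{Conclusions}\label{s5}

The multiple-copy bound $\Lambda-H$ of \cite{source} can be evaluated from one-copy
data, within factors that depend neither on the number of copies nor on the
states. For log-concave priors the worst-case ratio between the optimal error and
the optimal-bias Cram\'er-Rao bound is of order exactly $\ln M$. It is at most
$6+4/\epsilon$ when $\pi\prod_r\la_r^{-\epsilon}$ is log-concave. For Dirichlet
priors with $\alpha\ge1$, the single matrix $\Gamma_N$ describes the single-shot
regime, the asymptotic regime and the crossover between them. It does so also for
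unidentifiable and continuous variable mixtures.

We have not optimized the numerical constants. Since the logarithm occurs already
for commuting states, it is not caused by measurement incompatibility. It remains
open whether some other one-copy expression gives the error for the flat prior
within an absolute constant.

\appendix

\section{The matrix-valued inequality on a convex domain}\label{aA}

We follow \cite{ce}, treating the boundary as is customary for scalar weights
\cite{km}. Let $\delta_j=\partial_j+R^{-1}\partial_jR$ and
$\delta u=\sum_j\delta_ju_j$. We have
$\partial_j[R(y,z)]=R(\partial_jy,z)+R(y,\delta_jz)$ and
$[\partial_k,\delta_j]=\partial_k(R^{-1}\partial_jR)$. Expanding the divergence of
\be
J_j=R(\delta u,u_j)-\sum_kR(\partial_ku_j,u_k)
\ee
with these two rules gives, for any smooth field $u$,
\be
\|\delta u\|_R^2=\Theta_R(u)+\sum_{jk}R(\partial_ku_j,\partial_ju_k)
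+\sum_j\partial_jJ_j .
\label{bochner}
\ee

To prove Lemma~\ref{l1}, subtract the minimizing $T$ from $\Phi$, so that
$\int_\Omega R\Phi=0$. By the Lax-Milgram theorem, the system
$\sum_j\delta_j\partial_jU=-\Phi$ has a weak solution with Neumann boundary
conditions. Its principal part is the ordinary Laplacian on each component, so
$U$ is smooth up to the boundary. Put $u_j=\partial_jU$. Integration by parts gives
\be
\int_\Omega\|\Phi\|_R^2=\int_\Omega\sum_jR(\partial_j\Phi,u_j).
\label{ibp}
\ee
For this field the middle term of (\ref{bochner}) is a sum of squares. On the
boundary $\sum_jn_ju_j=0$, where $n$ is the outer unit normal. Differentiating
this relation in tangential directions, we find
$\sum_jn_jJ_j=\sum_{jk}(\partial_kn_j)R(u_j,u_k)$. This is nonnegative because
$\Omega$ is convex. Hence $\int_\Omega\|\Phi\|_R^2\ge\int_\Omega\Theta_R(u)$.
Subtracting this from twice (\ref{ibp}) proves the lemma.

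\section{Proof of the estimates (\ref{sharp})}\label{aB}

Write $\la=X/|X|$, with independent unit exponentials $X_r$. The states are
diagonal, so the data are $N$ independent symbols. The symbol $r\ge1$ has
probability $p_r=\theta(\la_r+\theta\la_M)$.

\subsection{The true error}

Condition on $X_M=x\le1$. We show that the law of the data is within total
variation distance $3x+o(1)$ of a law $P_0$ that does not depend on $x$, uniformly
in $x$.

Given $X$, the number $k$ of nonzero symbols is binomial with parameters $N$ and
$\theta+(1-\theta)\la_M$. Given $k$, their positions are uniform, and their values
are independent with probabilities proportional to $X_r+\theta x$. With probability
$1-o(1)$ we have $|X|\ge m/2$. The relative entropy of the law of $k$ with respect
to the binomial law with parameters $N$ and $\theta$ is then at most
$N\la_M^2/\theta\le x^2$. By Pinsker's inequality, we can draw $k$ independently
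from the latter law at a cost $x+o(1)$.

Next, take conditionally independent Poisson counts $k_r$ with means
$X_r+\theta x$, for $r\le m$. Listing the corresponding symbols in random order
produces independent symbols with the required law. With probability $1-o(1)$ we
have $k\le m/2\le\sum_rk_r$, so the first $k$ of them can serve as the data. This
procedure does not involve $x$.

After averaging over $X_1,\dots,X_m$, the counts are independent. Each is the sum of
a geometric variable, with law $2^{-n-1}$, and a Poisson variable of mean
$\theta x$. Its likelihood ratio with respect to the case $x=0$ is
\be
e^{-\theta x}\sum_{j\le n}\frac{(2\theta x)^j}{j!}\in[e^{-\theta x},e^{\theta x}].
\ee
The total relative entropy is thus at most $m(e^{\theta x}-1)^2\le4x^2$. Pinsker's
inequality proves the claim.

The events $X_M\le0.01$ and $0.03\le X_M\le0.04$ have fixed positive probabilities.
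On each of them $m\la_M-X_M\to0$ in probability. Under $P_0$, any estimate of
$m\la_M$ falls on one side of $0.02$ with probability at least $1/2$. For one of the
two events this is the wrong side, and the estimate falls there with conditional
probability at least $1/2-0.12-o(1)$. Hence $m^2\cE_N(\la_M)$ is bounded away from
zero.

\subsection{The optimal-bias bound}

Let $\ell=\ln(1/\theta)=\frac12\ln m$ and $h(u)=\mean{\ln(X_1+\theta+u)}$. Using
$1-y\le e^{-y}\le1$ on $[0,1]$, we find that $h'(u)$ differs from
$\ln[1+1/(\theta+u)]$ by at most $1$. Therefore
\be
|h'(u)-\ell|\le2+u/\theta\qquad(u\ge0).
\label{h}
\ee
In (\ref{BN}) we use the trial function
\be
G=\frac1{\ell\,m^{3/2}}\sum_{r=1}^m[\ln(y_r+\theta)-h(0)],\qquad
y_r=m^{3/2}p_r=m(\la_r+\theta\la_M).
\ee

Consider first the bias. We have $y_r=t(X_r+\theta X_M)$ with $t=m/|X|$. Both $\ln t$
and $t-1$ are $O(m^{-1/2})$ in $L^4$. Setting $t=1$ changes $mG$ by at most
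$\sqrt m\,|\ln t|/\ell$, which is $O(1/\ell)$ in $L^2$. After this change, and given
$X_M=x$, the summands are independent. Each has variance at most
${\rm Var}(\ln X_1)$, so the conditional variance of $mG$ is $O(\ell^{-2})$. By
(\ref{h}), its conditional mean is
\be
\frac{h(\theta x)-h(0)}{\theta\ell}=x+O\Big(\frac{x+x^2}\ell\Big).
\ee
Since $m\la_M=tX_M$, we obtain $\mean{(G-\la_M)^2}=O(m^{-2}\ell^{-2})$.

For the gradient term, note that $v^t\nabla G=\tr\rho_vO$, where
$O=\ell^{-1}\sum_{r=1}^m(y_r+\theta)^{-1}|r\rangle\langle r|$. By (\ref{qfi}),
\be
\nabla G^tH_1^{-1}\nabla G\le\tr\rho_\la O^2
\le\frac1{\ell^2m^{3/2}}\sum_{r=1}^m\frac1{m\la_r+\theta}.
\ee
The density of $m\la_r$ is at most $1$, so each summand has mean $O(\ell)$. After
division by $N$, the gradient term is $O(m^{-2}\ell^{-1})$. This proves the second
estimate in (\ref{sharp}).

\section{Proof of the comparison (\ref{compare})}\label{aC}

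The function $\gamma$ is nondecreasing in each coordinate, and
\be
\min(t,t^2)\,\gamma(x)\le\gamma(tx)\le\max(t,t^2)\,\gamma(x).
\ee
Let $b=\sum_r\alpha_r\ge2$. The variable $|X|/b$ is independent of $\la$ and has
second moment $1+1/b$. The variable $|\tilde X|/b$ is independent of $\tilde\la$ and
has mean at least $1$. Since $\min(t,t^2)\ge t-1/4$ and $\max(t,t^2)\le t^2+1/4$,
\be
\langle\gamma(\tilde\la)\rangle\le\tfrac43\langle\gamma(\tilde X/b)\rangle,\qquad
\mean{\gamma(X/b)}\le\tfrac74\mean{\gamma(\la)}.
\label{norm}
\ee

Put $\eta=1/(\sqrt e\,M)$. We claim that $\tilde X_r$ is stochastically dominated by
$\sqrt e\,X_r$ conditioned on $X_r\ge\eta$. This is clear if $\beta_r=\alpha_r$.
Otherwise $\beta_r=1+\epsilon$. By Jensen's inequality, the hazard rate of
$\tilde X_r$ at a point $x\ge1/M$ is then
\be
\Big[\int_0^\infty(1+y/x)^\epsilon e^{-y}dy\Big]^{-1}\ge(1+1/x)^{-\epsilon}
\ge e^{-1/2}.
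\ee
So $\tilde X_r$ is dominated by $\sqrt e\,(\eta+\xi)$, with $\xi$ a unit exponential.
On the other hand, the hazard rate of $X_r$ is at most $1$, because $\alpha_r\ge1$.
Thus $X_r$ conditioned on $X_r\ge\eta$ dominates $\eta+\xi$, which proves the claim.

The same hazard bound shows that all the $X_r$ exceed $\eta$ with probability at
least $e^{-M\eta}$. They remain independent under this conditioning. Hence
\be
\langle\gamma(\tilde X/b)\rangle\le e^{M\eta}\mean{\gamma(\sqrt e\,X/b)}
\le e^{1+1/\sqrt e}\mean{\gamma(X/b)}\le5\mean{\gamma(X/b)}.
\ee
Together with (\ref{norm}), this gives (\ref{compare}).

\end{document}
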